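# Dimension Cost of Stable Approximants in Retrofit Control: A Lower Bound for Complex Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-dimensional retrofit controller of Ishizaki, Koike and Imura is built on a stable reduced model that matches the first Markov parameters of a network. We bound from below the number of states that stability costs. We consider complex-valued single-port networks with Markov parameters $\rho^jm_j$, where $(m_j)$ is a stationary circular complex Gaussian sequence with a positive analytic spectral density. If stability is ignored, $r$ states suffice to match $2r$ parameters. We prove that for every $\epsilon>0$ there is $\delta>0$ with the following property. For $\rho$ close to 1 and all $r$ sufficiently large depending on $\rho$, with probability at least $1-\epsilon$, every stable complex matching model has at least $r+\delta/(1-\rho)$ states. Thus, for these networks, neither a longer matching horizon nor a better projection removes an overhead proportional to the damping time.

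## I. Introduction

Large control systems are often upgraded by adding local controllers to those already in service. Ishizaki, Koike and Imura [1] proposed such a retrofit controller for suppressing local faults. It contains a projected model that matches the first Markov parameters of the network. Both the stability guarantee and the performance bound assume that this model is stable, which their biconjugation process does not ensure. In [1, Sec. III-C], they expect a stable model to appear as the dimension increases, and they leave open how to find a stable approximant of minimal dimension.

This paper limits what any solution of that problem can achieve. For lightly damped complex Gaussian networks with decay factor $\rho$, we show that at all sufficiently long matching horizons, with high probability, every matching model satisfies
$$
(\text{states above the minimum})+(\text{unstable eigenvalues})\ \ge\ \frac{\delta}{1-\rho}.
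$$
The bound holds simultaneously for all complex models, whether or not they come from a projection. We do not treat real-valued single-port ensembles, and we do not prove a matching upper bound.

Counting the unstable eigenvalues of the minimal model is not enough for this purpose. Additional states act on that model as a feedback controller, and a single gain can stabilize arbitrarily many poles, as it does for $1/(z^k-2)$. We show instead that a cheap repair would, in some narrow frequency band, solve an interpolation problem that almost surely has no solution.

We next place the result among earlier work. Later retrofit theory [2], [3] works with subsystem models and does not address the stability of moment-matching approximants. The parameterization of matching models is classical [4], and neither stability nor instability of the minimal one is generic [5]. Repairs that trade matched moments for prescribed poles appear in [6]. The counterexamples of Lubinsky [7] and Buslaev [8] show that the Padé approximants of specially constructed functions can have persistent spurious poles. They concern the minimal model only. Padé poles of noise are studied in [9]–[11], mainly with regard to clustering near a circle. We know of no earlier lower bound on the typical dimension of all stable matching models that grows with the damping time.

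Several tools are borrowed. These are rank-one averaging [13], the reparameterization identities of Hankel determinants [14], Dubrovin-type equations for moving zeros [15], and the divergence structure of Jacobians [16]. The intensity that appears below is one half of that of the zeros of a Gaussian power series [12].

Section II formulates the problem. Section III proves the lower bound, which is Theorem 7. Section IV concludes.

*Notation:* $\mathbb D$ and $\mathbb T$ are the open unit disc and the unit circle. On $\mathbb D$, $dx$ and $dy$ denote area measure, and
$$
d\mu(x)=\frac{dx}{2\pi(1-|x|^2)^2},\qquad \mu(\psi)=\int\psi\,d\mu .
$$
The measure $\mu$ is invariant under automorphisms of $\mathbb D$. We write $\hat f(n)$ for Fourier coefficients and $\|X\|_a=(\mathbb E|X|^a)^{1/a}$. Zeros and eigenvalues are counted with multiplicity. An eigenvalue is *unstable* if its modulus is at least 1. The symbol $L_r$ denotes any quantity bounded by $C(\log r)^C$.

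## II. Problem Formulation

### A. Motivating Example from a Damped Ring

Let $A$ be $\rho$ times the cyclic shift on $\mathbb C^n$, where $0<\rho<1$. Let the input vector $b$ be the first unit vector, and let the output row $c$ have independent standard complex Gaussian entries. Then $\rho^{-j}cA^jb$, $0\le j<n$, are independent standard Gaussians.

Separating real and imaginary parts gives a real network with two inputs and two outputs. It is invariant under rotation of the two axes, as balanced three-phase models are. Complex approximants correspond to the real approximants that keep this symmetry.

For $r\le n/2$, let $P$ have columns $A^jb$ and let $O$ have rows $cA^j$, for $0\le j<r$. Biconjugation produces, up to similarity, the matrix $\hat A=(OP)^{-1}OAP$. We will see that for $\rho=0.99$ and all large $r$, it is stable with probability below $0.04$.

Orthogonal projection onto $\operatorname{im}P+\operatorname{im}O^*$ always gives a stable model, because $\|A\|<1$. However, it uses up to $2r$ states. The question is whether a few additional states would be enough.

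### B. Description by Markov Parameters

For a single port, the design in [1] takes a matrix $P$ and a left inverse $P^\dagger$ such that
$$
A^jb\in\operatorname{im}P\quad(0\le j<\nu),\qquad \ker P^\dagger\subseteq\ker cA^j\quad(0\le j<\tau).
$$
It then sets $(\hat A,\hat b,\hat c)=(P^\dagger AP,P^\dagger b,cP)$. By induction, $P\hat A^j\hat b=A^jb$ for $j<\nu$, and $\hat c\hat A^jP^\dagger=cA^j$ for $j<\tau$. Hence $\tau+\nu\ge2r$ implies
$$
\hat c\hat A^j\hat b=cA^jb,\qquad 0\le j<2r. \tag{1}
$$
We call any complex triple satisfying (1) a *matching model*.

**Assumption.** For $0\le j<2r$ we have $cA^jb=\rho^jm_j$, where $(m_j)$ is a centered stationary circular complex Gaussian sequence. Its spectral density is positive and real-analytic on $\mathbb T$, and does not depend on $\rho$ or $r$.

The ring corresponds to a constant density.

### C. Stable Approximant Problem

Almost surely, the least dimension of a matching model is $r$. Define
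$$
d_r(\rho)=\min\big\{\dim\hat A-r+\#\{\text{unstable eigenvalues of }\hat A\}\big\},
$$
where the minimum is over all matching models. Every stable matching model has at least $r+d_r(\rho)$ states.

**Problem.** Decide whether $d_r(\rho)$ becomes small as $r$ increases. If it does not, find a lower bound that holds with high probability for all large $r$.

## III. Lower Bound Analysis

### A. Parameterization of Matching Models

We let the spectral density vary. Take independent standard complex Gaussians $\gamma_n$, $n\in\mathbb Z$, and put $\xi(f)=\sum_n\hat f(n)\gamma_n$. Almost surely $\xi$ is a distribution on $\mathbb T$. Its law is invariant under unitary maps of $L^2(\mathbb T)$.

For $0<\theta<1$, let $\mathcal A$ be the space of functions $\varphi=\sum_{n\ge1}\varphi_nz^n$ with finite norm $\sum|\varphi_n|\theta^{-n}$. Define
$$
\langle\varphi,\chi\rangle=\sum_{n\ge1} n\varphi_n\bar\chi_n,\qquad \lambda_x(z)=\log(1-xz),
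$$
$$
\mathcal M[f]=\xi(fe^\varphi),\quad m_n=\mathcal M[z^n],\quad H_N=(m_{i+j})_{0\le i,j<N},\quad \Delta_N(\varphi)=\det H_N .
$$
The sequence $(m_n)$ has spectral density $|e^\varphi|^2$. Up to an irrelevant scalar, the Assumption corresponds to some $\varphi_0\in\mathcal A$, provided $\theta$ is close to 1.

We increase $\theta$ whenever needed. All estimates are uniform on bounded subsets of $\mathcal A$, with constants independent of $r\ge2$. On such a subset, the covariance of $(m_n)$ is bounded below by a positive multiple of the identity. In particular, $\Delta_N(\varphi)\ne0$ almost surely.

Let $p$ be the monic polynomial of degree $r$ with $\mathcal M[z^ip]=0$ for $0\le i<r$. On $\mathbb D$, define
$$
m(x)=\sum_{n\ge0}m_nx^n,\quad q(x)=x^rp(1/x),\quad \ell(x)=\mathcal M\Big[\frac{z^rp}{1-xz}\Big],\quad F=q\ell .
$$
Almost surely $\deg q=r$. Orthogonality gives
$$
\mathcal M\Big[\frac{z^ip}{1-xz}\Big]=x^{r-i}\ell(x),\qquad 0\le i\le r. \tag{2}
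$$
It follows that, for a polynomial $a$ of degree less than $r$,
$$
F(x)=\mathcal M\Big[\frac{p^2}{1-xz}\Big],\qquad qm=a+x^{2r}\ell . \tag{3}
$$
Furthermore,
$$
q(x)=\frac{\Delta_r(\varphi+\lambda_x)}{\Delta_r(\varphi)},\qquad \ell(x)=\frac{\Delta_{r+1}(\varphi-\lambda_x)}{\Delta_r(\varphi)}. \tag{4}
$$
The first identity is the usual determinant formula for $p$. For the second, use the row basis $(1-xz)z^i$ ($i<r$), $z^r$, and the column basis $z^j$ ($j<r$), $p$. The matrix then becomes block triangular.

Let $\mathcal Z^+$ and $\mathcal Z^-$ be the zeros in $\mathbb D$ of $q$ and $\ell$, respectively.

**Proposition 1.** Fix $\varphi$ and $w\in\mathbb D\setminus\{0\}$, and let $\tilde F$ be the function $F$ associated with $\varphi+\lambda_w$. The following hold almost surely.

(i) There are a holomorphic function $Y$ and a constant $B$ such that $Y=1$ on $\mathcal Z^+$, $Y=0$ on $\mathcal Z^-$, and
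$$
Y(Y-1)=Bx(x-w)F\tilde F. \tag{5}
$$

(ii) Consider a model of dimension at most $r+k$ that matches $(\rho^jm_j)_{0\le j<2r}$, and put $Q(x)=\det(I-x\hat A/\rho)$. There are polynomials $\alpha,\beta$ independent of $w$, with $\deg\alpha\le k$ and $\deg\beta<k$, and a constant $B'$, such that
$$
Q\ell=\beta Y+(\alpha-B'x\beta)F. \tag{6}
$$

(iii) The zeros of $F$ are simple. When $\varphi$ moves in the direction $z/(1-yz)$, a zero $x_j\in\mathcal Z^\sigma$, $\sigma=\pm$, moves with velocity $\sigma v_j(y)$, where
$$
v_j(y)=\frac{F(y)}{(y-x_j)F'(x_j)}. \tag{7}
$$

*Proof.* Matching gives $Qm=N+x^{2r}L$, where $\deg N<r+k$ and $L$ is holomorphic. With (3), this yields
$$
qN-aQ=x^{2r}\beta,\qquad \beta=Q\ell-qL. \tag{8}
$$
Thus $\beta$ is a polynomial of degree less than $k$.

Mark the objects associated with $\varphi+\lambda_w$ by tildes. Since $x\tilde m=(x-w)m+wm_0$, the same calculation applies, with $k=1$, to
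$$
Q_w=(x-w)\tilde q,\qquad N_w=x\tilde a-wm_0\tilde q,\qquad L_w=x\tilde\ell .
$$
The resulting $\beta_w$ is the nonzero constant $-w\ell(0)$. Set $Y=Q_w\ell/\beta_w$. Then $Y-1=xq\tilde\ell/\beta_w$, which proves (i).

Write $Q_w/\beta_w=R+B'xq$ with $\deg R\le r$. By (8), $aR\equiv-x^{2r}\pmod q$. As $q(0)=1$, this shows that $a$ is invertible modulo $q$. This congruence and $R(0)=1/\ell(0)$ determine $R$ independently of $w$. Applying (8) to $Q$ now gives $Q=\beta R+\alpha q$ with $\deg\alpha\le k$. Multiplication by $\ell$ proves (ii).

The discriminant of $q$ is a nonzero rational function of the moments, so $q$ almost surely has simple zeros. By (i), $q$ and $\ell$ have no common zero. The covariance bound lets us split off an independent Gaussian summand $\gamma$ from $m_{2r}$. It leaves $q$ unchanged, and (3) gives $\ell=\ell_0+\gamma q$. A multiple zero of $\ell$ would make $-\gamma$ one of the countably many critical values of $\ell_0/q$. This has probability zero.

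At a zero $x_j$, the symmetric matrix in the corresponding numerator of (4) has a null vector. It is $p/(1-x_jz)$ if $\sigma=+$, and it is $p$ if $\sigma=-$, by (2). In both cases, the derivative of the determinant in a direction $\chi$ is
$$
c_j\,\mathcal M\big[\chi p^2/(1-x_jz)\big]
$$
for a constant $c_j$. For $\chi=z/(1-yz)$, this equals $c_jF(y)/(y-x_j)$ by (3). Since $\partial_x\lambda_x=-z/(1-xz)$, the derivative with respect to $x$ is $-\sigma c_jF'(x_j)$. It is nonzero because the zero is simple. Implicit differentiation gives (7). ∎

If $\beta\not\equiv0$, the function $Q\ell/\beta$ has a rigid form in any region free of zeros of $Q$ and $\beta$. It equals 1 on $\mathcal Z^+$ and vanishes exactly on $\mathcal Z^-$. To exclude this, we need the statistics of both sets.

### B. Approximate Stationarity of Hankel Determinants

In this subsection, $N\in\{r,r+1\}$. For $0\le j<N$ and $l\in\mathbb Z$, put
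$$
W_{jl}=\sum_{i=0}^{N-1}(H_N^{-1})_{ji}\,m_{i+l}.
$$

**Lemma 2.** We have
$$
\|W_{jl}\|_{3/2}\le C\min(j+1,N-j)^2\,r^{3/4}. \tag{9}
$$
Moreover, every fixed moment of
$$
\sup_\chi\log\Big|\frac{\Delta_N(\varphi+\chi)}{\Delta_N(\varphi)}\Big|\qquad\text{and of}\qquad \Big|\log\Big|\frac{\Delta_N(\varphi)}{\Delta_N(0)}\Big|\Big|
$$
is at most $L_r$. Here $\chi$ ranges over a fixed ball about 0.

*Proof.* Changing the moments in the direction $v=(x^n)_{0\le n\le2k-2}$ changes $H_k$ by the rank-one matrix $ee^{\mathsf T}$, where $e=(x^i)_{i<k}$. Hence $\det H_k$ is affine in this direction, with logarithmic derivative $K_k(x)=e^{\mathsf T}H_k^{-1}e$.

Split off an independent Gaussian in the direction $v/|v|$. Conditionally on the rest, $K_k(x)$ is either zero or of the form $C|v|/(\gamma-\gamma')$, with $\gamma$ standard and $\gamma'$ fixed. Therefore $\|K_k(x)\|_{7/4}\le C|v|$.

Triangular factorization gives $H_N^{-1}=\sum_{k<N}p_kp_k^{\mathsf T}$. Here $p_k$ is the coefficient vector of a polynomial of degree $k$ with $p_k(x)^2=K_{k+1}(x)-K_k(x)$. Thus
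$$
\|p_k(x)\|_{7/2}\le C\Big(\sum_{n=0}^{2k}|x|^{2n}\Big)^{1/4}.
$$
By Parseval's identity, the Euclidean length of $p_k$ has $L^{7/2}$ norm at most $Cr^{1/4}$. By Cauchy's formula on $|x|=1+1/(k-j+1)$, its $j$th entry has $L^{7/2}$ norm at most $C(k-j+1)^{1/4}$.

Summing over $j\le k<N$, the length of row $j$ of $H_N^{-1}$ has $L^{7/4}$ norm at most $C(N-j)^2r^{1/4}$. Reversing the order of the moments replaces $N-j$ by $j+1$. Every fixed $L^a$ norm of the length of $(m_{i+l})_{i<N}$ is $O(r^{1/2})$. Hölder's inequality gives (9).

For the second claim, replace the column basis $z^j$ by the truncation of $z^je^{-\chi}$ to degrees below $N$. This change has determinant 1. After multiplication by $e^\chi$, the $j$th element becomes
$$
z^j+\sum_{l\ge N}e_{lj}z^l,\qquad |e_{lj}|\le C\theta^{l-j}.
$$
The ratio of determinants is therefore $\det\big(\delta_{ij}+\sum_{l\ge N}W_{il}e_{lj}\big)$.

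Put $Z=C\sum_{l\ge N}\theta^{l-N}\sum_i|W_{il}|$. By Hadamard's inequality, the logarithm of the modulus of the ratio is at most
$$
\sum_{j\ge1}\log(1+\theta^jZ)\le C\log^2(2+Z).
$$
Since $\mathbb EZ\le Cr^4$, this bounds the moments of the supremum. Applying the bound from $0$ to $\varphi$ and from $\varphi$ to $0$ gives the remaining claim. ∎

The exponent $3/4$ in (9) is smaller than 1. This lets us imitate a change of spectral density by a slight reparameterization of the circle. Define
$$
u_N(\varphi;\xi)=\log|\Delta_N(\varphi)|-\tfrac14\langle\varphi,\varphi\rangle .
$$

**Lemma 3.** For every $\chi\in\mathcal A$ and every $r$, there is a unitary map $U$, independent of $\varphi$ and of $N\in\{r,r+1\}$, such that
$$
\|u_N(\varphi+\chi;\xi)-u_N(\varphi;\xi\circ U)\|_{3/2}\le Cr^{-1/4}. \tag{10}
$$

*Proof.* On $\mathbb T$, let $D=z\,d/dz$ and $\omega=(\chi-\bar\chi)/(2r)$. As $\omega$ is imaginary, $\omega D$ is a real vector field. If $\Phi_t$ is its flow in the angular variable, then $U_tf=\sqrt{\Phi_t'}\,f\circ\Phi_t$ is unitary, with generator $\omega D+\frac12(D\omega)$.

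Put $\varphi_t=\varphi+(1-t)\chi$ and $\mathcal M_t[f]=\xi(U_t(fe^{\varphi_t}))$. Then
$$
\frac d{dt}\mathcal M_t[z^{i+j}]=\mathcal M_t[(f_i+f_j)z^{i+j}],
$$
where
$$
f_j=-\frac{r-j}{2r}\chi-\frac j{2r}\bar\chi+\frac12\omega D\varphi_t+\frac14D\omega .
$$
With $H_N$ and $W$ formed from $\mathcal M_t$, it follows that
$$
\frac d{dt}\log\det H_N=2\sum_{j=0}^{N-1}\sum_{n\in\mathbb Z}\hat f_j(n)\,W_{j,j+n}. \tag{11}
$$

If $0\le j+n<N$, then $W_{j,j+n}$ is 1 for $n=0$ and 0 otherwise. These terms sum to $-\frac N{2r}\langle\varphi_t,\chi\rangle$, whose real part is $\frac d{dt}\frac14\langle\varphi_t,\varphi_t\rangle+O(1/r)$.

If $j+n\ge N$, then $n>0$ and $0\le r-j\le n$. If $j+n<0$, then $n<0$ and $j<|n|$. In both cases,
$$
|\hat f_j(n)|\le Cn^2\theta^{|n|}/r,\qquad \min(j+1,N-j)\le|n|.
$$
For each $n$ there are at most $|n|$ such indices $j$. Since $\xi\circ U_t$ has the law of $\xi$, (9) bounds the $L^{3/2}$ norm of all these terms by $Cr^{-1/4}\sum_n|n|^5\theta^{|n|}$.

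In particular, (11) is almost surely integrable over $[0,1]$, so the determinant does not vanish there. Integrating its real part proves (10) with $U=U_1$. ∎

Thus $u_N$ is nearly a stationary field on $\mathcal A$. The next lemma uses this to compute the means of Jacobians.

Fix $N,N'\in\{r,r+1\}$ and $\varphi,\lambda,\lambda',\chi_1,\chi_2\in\mathcal A$. For $s\in\mathbb C^2$, put $\varphi_s=\varphi+s_1\chi_1+s_2\chi_2$. With $\partial_b=\partial/\partial s_b$, define
$$
G_b=\partial_b\log\frac{\Delta_N(\varphi_s+\lambda)}{\Delta_N(\varphi_s)},\qquad \Gamma_b=\tfrac12\langle\chi_b,\lambda\rangle .
$$
Define $G'$ and $\Gamma'$ in the same way from $N'$ and $\lambda'$. Write $J(G,G')=G_1G_2'-G_2G_1'$.

**Lemma 4.** Let $s$ be independent of $\xi$, with a fixed smooth density compactly supported in $\mathbb D^2$. Then $\|G_b\|_1$ and $\|J(G,G')\|_1$ are at most $L_r$. As $r\to\infty$,
$$
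\mathbb EG_b=\Gamma_b+o(1),\qquad \mathbb EJ(G,G')=J(\Gamma,\Gamma')+o(1).
$$

*Proof.* Put $V(s)=u_N(\varphi_s+\lambda)-u_N(\varphi_s)$, and define $V'$ likewise. Then $G_b=\Gamma_b+2\partial_bV$. A superscript $\eta$ denotes convolution in $s$ with a smooth probability kernel of width $\eta=r^{-1/8}$.

By the Riesz decomposition, a subharmonic function $f$ satisfies
$$
\|\nabla f\|_{L^1}+\eta^{-1/2}\|\nabla f-\nabla f^\eta\|_{L^1}\le C\|f\|_{L^1},
$$
where the norm on the right is taken over a larger bidisc. With Lemma 2, this gives
$$
\|G_b\|_1\le L_r,\qquad \|G_b-G_b^\eta\|_1\le\eta^{1/2}L_r. \tag{12}
$$
By Lemma 3, the mean of $V(s)$ over $\xi$ is $O(r^{-1/4})$. Integration by parts in $s$ shows that both $\mathbb EG_b$ and $\mathbb EG_b^\eta$ equal $\Gamma_b+o(1)$.

Next,
$$
J(\partial V^\eta,\partial V'^\eta)=\partial_1(V^\eta\partial_2V'^\eta)-\partial_2(V^\eta\partial_1V'^\eta).
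$$
Apply Lemma 3 with $\chi=s_1\chi_1+s_2\chi_2$, together with Lemma 2 and Hölder's inequality. The mean over $\xi$ of $(V^\eta\partial_bV'^\eta)(s)$ then differs from its value at $s=0$ by at most $r^{-1/4}\eta^{-1}L_r=o(1)$. Integration by parts therefore gives
$$
\mathbb EJ(G^\eta,G'^\eta)=J(\Gamma,\Gamma')+o(1).
$$

It remains to remove the smoothing. We use the Chern–Levine–Nirenberg inequality [17, Ch. III, Sec. 3]. It states that if $v,\tilde v$ are plurisubharmonic on a bidisc with values in $[0,1]$, then the mass of $dd^cv\wedge dd^c\tilde v$ on a smaller concentric bidisc is bounded in terms of the radii alone.

Let $f,\tilde f$ be holomorphic, with $\log|f|,\log|\tilde f|\le S-1$. Apply the inequality to $v=(S-\log|f|)^{-1}$ and the corresponding $\tilde v$. Computing the measure away from the zeros gives
$$
\int\frac{|J(\partial\log f,\partial\log\tilde f)|^2}{(S-\log|f|)^3(S-\log|\tilde f|)^3}\le C. \tag{13}
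$$
The quantity $J(G,G')$ is a signed sum of four such Jacobians, in which $f,\tilde f$ are Hankel determinants divided by their values at $0\in\mathcal A$. Hence (13), Lemma 2 and Hölder's inequality give $\|J(G,G')\|_{3/2}\le L_r$. The same bound holds for $J(G^\eta,G'^\eta)$, which is an average of Jacobians of translates.

Let $X=J(G,G')-J(G^\eta,G'^\eta)$. By (12), $\|X\|_{1/2}\le\eta^{1/2}L_r$. Consequently,
$$
\|X\|_1\le\|X\|_{1/2}^{1/4}\|X\|_{3/2}^{3/4}\le\eta^{1/8}L_r=o(1).\qquad∎
$$

### C. Local Statistics of the Zeros

Let $T$ be an automorphism of $\mathbb D$. It will later magnify a narrow frequency band. For nonnegative $\psi\in C_c^\infty(\mathbb D)$, put
$$
S^\sigma(\psi)=\sum_{x\in\mathcal Z^\sigma}\psi(T^{-1}x).
$$

**Proposition 5.** The following hold as $r\to\infty$, uniformly for $\varphi$ in a bounded set and $T$ in a compact set.

(i) For all signs $\sigma,\sigma'$ and nonnegative test functions $\psi,\psi'$,
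$$
\begin{aligned}
\mathbb ES^\sigma(\psi)&=\mu(\psi)+o(1),\\
\mathbb ES^\sigma(\psi)S^{\sigma'}(\psi')&\le\mu(\psi)\mu(\psi')+\mathbf 1_{\sigma=\sigma'}\,\mu(\psi\psi')+o(1).
\end{aligned} \tag{14}
$$

(ii) For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that for every $R<1$, with probability at least $1-\epsilon-o(1)$,
$$
|F(Ty)|\le\frac{C_\epsilon}{(1-|y|)^2}\max_{|y'|\le1/2}|F(Ty')|\qquad\text{for all }|y|\le R. \tag{15}
$$

*Proof.* Choose $\theta$ so that all compact sets in use lie in $|x|<\theta^2$. We first replace $\varphi$ by $\varphi+\zeta$, where
$$
\zeta=\sum_{b\ge1}s_b\chi_b,\qquad \chi_b=\theta^{2b}z^b .
$$
The $s_b$ are independent of each other and of $\xi$, with a common smooth density compactly supported in $\mathbb D$. Step 3 removes this randomization.

*Step 1: Moments.* By the invariance of $\mu$, we may absorb $T$ into the test functions. Put $G_b^+=\partial_b\log q$ and $G_b^-=\partial_b\log(\ell/\ell(0))$. The Cauchy–Pompeiu formula gives
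$$
M_{ab}:=\frac\sigma\pi\int\bar\partial\psi(x)\,\theta^{-2a}x^{a-1}G_b^\sigma(x)\,dx=\sum_{x_j\in\mathcal Z^\sigma}\psi(x_j)\,\theta^{-2a}x_j^{a-1}\,\sigma\partial_bx_j .
$$
Define $M'$ in the same way from $\sigma'$ and $\psi'$.

By (7), $\sum_b\theta^{-2b}y^{b-1}\sigma\partial_bx_j=v_j(y)$. This function equals 1 at $x_j$ and vanishes at every other zero of $F$. Hence
$$
\operatorname{tr}M=S^\sigma(\psi),\qquad \operatorname{tr}MM'=\mathbf 1_{\sigma=\sigma'}S^\sigma(\psi\psi'),
$$
and so
$$
S^\sigma(\psi)S^{\sigma'}(\psi')-\mathbf 1_{\sigma=\sigma'}S^\sigma(\psi\psi')=\sum_{a\ne b}(M_{aa}M'_{bb}-M_{ab}M'_{ba}). \tag{16}
$$

Each summand is an integral of the Jacobian $G_a^\sigma(x)G_b^{\sigma'}(x')-G_b^\sigma(x)G_a^{\sigma'}(x')$. The weights decay geometrically in $a$ and $b$. Condition on all coordinates except $s_a,s_b$, and apply Lemma 4 using (4). Up to $o(1)$, the means of $\operatorname{tr}M$ and of (16) are obtained by replacing $G_b^\sigma(x)$ with
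$$
\tfrac\sigma2\langle\chi_b,\lambda_x\rangle=-\tfrac\sigma2\theta^{2b}\bar x^b .
$$
This replaces $M_{ab}$ with $\frac b{2\pi}\theta^{2b-2a}\int\psi\,x^{a-1}\bar x^{b-1}dx$. Summing the series, $\mathbb E\operatorname{tr}M$ tends to $\mu(\psi)$, and the mean of (16) tends to
$$
\mu(\psi)\mu(\psi')-\iint\frac{\psi(x)\psi'(x')}{4\pi^2|1-x\bar x'|^4}\,dx\,dx'.
$$
This proves (14).

*Step 2: Growth.* The function $\int\psi(x)\log|\Delta_r(\varphi+\zeta+\lambda_x)|\,dx$ is plurisubharmonic in any finite set of the $s_b$. Let $\chi=\sum c_b\chi_b$ be a finite sum. The complex Hessian of the function in the direction $\chi$ is a positive measure. Wherever $q$ is defined and has simple zeros, its density is
$$
\frac\pi2\sum_{x_j\in\mathcal Z^+}\psi(x_j)|\partial_\chi x_j|^2 .
$$
By Lemma 3, the mean of the function over $\xi$ is
$$
\tfrac14\int\psi(x)\langle\varphi+\zeta+\lambda_x,\varphi+\zeta+\lambda_x\rangle\,dx+\text{const}+O(r^{-1/4}).
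$$
Two integrations by parts against the density of the $s_b$ give
$$
\mathbb E\sum_{x_j\in\mathcal Z^+}\psi(x_j)|\partial_\chi x_j|^2\le\frac{\langle\chi,\chi\rangle}{2\pi}\int\psi\,dx+Cr^{-1/4}\Big(\sum|c_b|\Big)^2 .
$$
Let $\chi$ tend to $z/(1-yz)$ through its partial sums. By Fatou's lemma, locally uniformly in $y$,
$$
\mathbb E\sum_{x_j\in\mathcal Z^+}\psi(x_j)|v_j(y)|^2\le\frac{\int\psi\,dx}{2\pi(1-|y|^2)^2}+o(1). \tag{17}
$$

Replace $F$ in (7) by $(F\circ T)\sqrt{T'}$, and $x_j$ by $y_j=T^{-1}x_j$. This replaces $v_j(y)$ by $v_j(Ty)T'(y)/T'(y_j)$. A change of variables shows that (17) keeps its form. We now use these transformed functions.

By (14) and Chebyshev's inequality, there is $R_\epsilon\in(1/2,1)$ such that some zero $y_j$ of $q\circ T$ has $|y_j|\le R_\epsilon$, except with probability $\epsilon/2+o(1)$. Fix $R'<1$ and integrate (17) against $(1-|y|^2)^2$ over $|y|\le R'$. By Markov's inequality, except with a further probability $\epsilon/2+o(1)$, every such zero satisfies
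$$
\int_{|y|\le R'}|v_j(y)|^2(1-|y|^2)^2dy\le C_\epsilon .
$$
The mean value inequality then gives $|v_j(y)|\le C_\epsilon(1-|y|)^{-2}$ for $|y|\le2R'-1$.

Take $R'$ close enough to 1. The subharmonic function $\log|v_j|$ is bounded above on $|y|\le(1+R_\epsilon)/2$ and vanishes at $y_j$. Its mean over $|y|\le1/2$ is therefore at least $-C_\epsilon$. Also, $F\circ T$ is a constant multiple of $(y-y_j)(1+ty)v_j(y)$ for some $|t|<1$.

Let $\Lambda(y)$ be the mean of $\log|F\circ T|$ over the disc with center $y$ and radius $(1-|y|)/2$. We have shown that
$$
\Lambda(y)-\Lambda(0)\le C_\epsilon-2\log(1-|y|),\qquad |y|\le R. \tag{18}
$$
By subharmonicity, (18) implies (15).

*Step 3: Removal of $\zeta$.* For each fixed $\zeta$, use Lemma 3 to compare $(\varphi+\zeta,\xi)$ with $(\varphi,\xi\circ U)$. By (4), the two versions of $\log|q(x)|$ differ by
$$
\text{const}+\tfrac12\operatorname{Re}\langle\lambda_x,\zeta\rangle+\text{error},
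$$
where the error has $L^{3/2}$ norm $O(r^{-1/4})$. The same holds for $\log|\ell(x)|$ with the opposite sign on the middle term.

The middle term is harmonic in $x$. Each $S^\sigma(\psi)$ is an integral of $\log|q|$ or $\log|\ell|$ against the Laplacian of a test function. It therefore changes by $O(r^{-1/4})$ in $L^{3/2}$. Its moments are at most $L_r$ by Lemma 2, so (14) transfers to $\varphi$.

In $\log|F|$ the two middle terms cancel. Hence (18) transfers as well, with $C_\epsilon+1$ in place of $C_\epsilon$. ∎

### D. Lower Bound on the Dimension

The limiting bounds in Proposition 5 do not depend on $T$. They therefore persist as the magnified band becomes arbitrarily narrow. The next lemma identifies the obstruction in that limit.

**Lemma 6.** Let $\mathcal Z^\pm$ be random locally finite multisets in $\mathbb D$ that satisfy (14) without the $o(1)$ terms. Almost surely, $\mathcal Z^+$ is nonempty, and there is no holomorphic function $E$ on $\mathbb D$ such that

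- $|E(y)|=O((1-|y|)^{-3})$,
- the zeros of $E$ are exactly $\mathcal Z^-$, and
- $E=1$ on $\mathcal Z^+$.

*Proof.* The moment bounds extend to nonnegative Borel functions by approximation. Let $B_t$ denote a closed hyperbolic disc of radius $t$. By Chebyshev's inequality, $B_t$ misses $\mathcal Z^+$ with probability at most $1/\mu(B_t)$. Hence $\mathcal Z^+$ is almost surely nonempty.

Call $y$ *good* if, within hyperbolic distance $t$ of $y$, there is a point of $\mathcal Z^+$ whose hyperbolic distance from $\mathcal Z^-$ exceeds $t'$. By (14), each $y$ is bad with probability at most
$$
\mu(B_t)^{-1}+\mu(B_t)\mu(B_{t'}).
$$
Given $\epsilon>0$, choose $t$ and then $t'<1$ so that this is at most $\epsilon$.

Put $R_n=1-2^{-n}$. Let $\pi_n$ be the probability measure proportional to $dy/(1-|y|)$ on $R_n<|y|<R_{2n}$. Fatou's lemma gives
$$
\mathbb E\liminf_n\pi_n(\text{bad})\le\epsilon. \tag{19}
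$$

The sum $\sum_{y\in\mathcal Z^-}\log_+(R_n/|y|)$ has mean $-\frac14\log(1-R_n^2)$. Its variance is at most $\int\log^2|y|\,d\mu<\infty$. By Borel–Cantelli, it almost surely equals $(n/4)\log2+o(n)$. Also, $0\notin\mathcal Z^-$ almost surely.

Suppose that $E$ exists, and put $V=\log_+|E|$. Jensen's formula gives
$$
\int V\,d\pi_n\ge\frac n4\log2-o(n). \tag{20}
$$
Since $\nabla^2(V^2)=2|\nabla V|^2$, Green's formula and the growth bound give
$$
\int_{|y|<R_{3n}}|\nabla V|^2\log\frac{R_{3n}}{|y|}\,dy=O(n^2).
$$
Let $\mathcal E(y)$ be the integral of $|\nabla V|^2$ over the hyperbolic disc of radius $t+1$ about $y$. The normalizing mass of $\pi_n$ is of order $n$. Fubini's theorem therefore gives $\int\mathcal E\,d\pi_n=O(n)$.

Let $y$ be good, and let $x\in\mathcal Z^+$ be a point as in the definition. Within distance $t'$ of $x$, the function $\log|E|$ is harmonic, and it vanishes at $x$. Hence $V$ has a zero on every hyperbolic circle about $x$ of radius less than $t'$.

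Integrating $|\nabla V|$ along these circles bounds the mean of $V$ on the disc they fill by $C\mathcal E(y)^{1/2}$. By Poincaré's inequality, the same bound holds for the mean over the disc of radius $t+1$ about $y$. By conformal invariance, $C$ depends only on $t$ and $t'$. As $V$ is subharmonic, $V(y)\le C\mathcal E(y)^{1/2}$.

The good points thus contribute $O(\sqrt n)$ to the integral in (20). At the bad points, $V\le6n\log2+O(1)$. It follows that $\liminf_n\pi_n(\text{bad})\ge1/24$. By (19), this has probability at most $24\epsilon$, and $\epsilon$ is arbitrary. ∎

We can now solve the problem of Section II-C.

**Theorem 7.** Under the Assumption, for every $\epsilon>0$ there are $\delta>0$ and $\rho_0<1$ with the following property. For each $\rho\in(\rho_0,1)$ and all sufficiently large $r$,
$$
\mathbb P\Big(d_r(\rho)\ge\frac\delta{1-\rho}\Big)\ge1-\epsilon .
$$
On this event, every complex projection as in Section II-B with $\tau+\nu\ge2r$ and stable $\hat A$ has $\operatorname{rank}P\ge r+\delta/(1-\rho)$.

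*Proof.* Suppose that the claim fails for some $\epsilon$. Then for each $i\ge2$ there is $\rho_i>1-i^{-2}$ such that
$$
\mathbb P\big(d_r(\rho_i)<k_i\big)>\epsilon,\qquad k_i=\frac1{i(1-\rho_i)}, \tag{21}
$$
for arbitrarily large $r$. Put $h_i=\sqrt i\,(1-\rho_i)$. Then $h_i\to0$, $h_i/(1-\rho_i)\to\infty$, and $k_ih_i=i^{-1/2}$. For $|w|=1-h_i$, let
$$
T_w(y)=\frac w{|w|}\cdot\frac{y+|w|}{1+|w|y}.
$$

Choose $r=r_i$ satisfying (21) so large that the errors in Proposition 5 are below $1/i$ for all these $T_w$, and for both $\varphi_0$ and $\varphi_0+\lambda_w$. We require this for the first $i$ members of a countable dense family of test functions, for $R=1-1/i$, and for the tolerances $1,1/2,\dots,1/i$ in part (ii).

*Step 1: Choice of a frequency band.* On the event in (21), select a model attaining $d_r(\rho_i)$. The selection can be made measurable because the conditions are semialgebraic. Take $Q,\alpha,\beta$ from Proposition 1. If $\beta\not\equiv0$, put $g=\alpha/(x\beta)$.

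List as $a_1,a_2,\dots$ the zeros of $Q$ in $|x|\le\rho_i$, which correspond to the unstable eigenvalues. If $\beta\not\equiv0$, add its zeros. If moreover $g$ is nonconstant, add the zeros and poles of $g'$. The list has at most $6k_i$ entries.

Let $w$ be uniform on $|w|=1-h_i$. For any point $a$, the mean of $\min(1,h_i^2/|w-a|^2)$ is $O(h_i)$. We also use the following classical weak-type bound (compare [18]). For any $n$ points,
$$
\mathbb P_w\Big(\Big|\sum_{j\le n}\frac1{w-a_j}\Big|>t\Big)\le\frac{Cn}t .
$$
It follows from Kolmogorov's weak-type theorem, applied to $\sum(a_j+w)/(a_j-w)$ separately for the points inside and outside the circle.

The function $g''/g'$ is a difference of two such sums. Hence, outside a set of $w$ of probability $O(i^{-1/4})$,
$$
\sum_j\min\Big(1,\frac{h_i^2}{|w-a_j|^2}\Big)\le i^{-1/4},\qquad h_i\Big|\frac{g''(w)}{g'(w)}\Big|\le i^{-1/4}. \tag{22}
$$
The second condition is omitted if $g$ is constant or undefined. By Fubini's theorem, for large $i$ there is a deterministic $w_i$ such that the event in (21) and the conditions (22) hold together with probability at least $\epsilon/2$. Call this event $\Omega_i$, and write $T_i=T_{w_i}$.

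On a fixed compact subset of $\mathbb D$, we have $|T_iy-w_i|\le Ch_i$ and $1-|T_iy|\ge h_i/C$. For large $i$, the image thus lies in $|x|<\rho_i$. On $\Omega_i$, it contains none of the $a_j$. Moreover, (22) gives $(g''/g')'=o(h_i^{-2})$ there, and hence $g''/g'=o(h_i^{-1})$. Therefore, on this image,
$$
g(x)=g(w_i)+g'(w_i)(x-w_i)(1+o(1)). \tag{23}
$$
This also holds when $g$ is constant.

*Step 2: Passage to a limit.* Let $F_i$ and $\tilde F_i$ be $F\circ T_i$ and $\tilde F\circ T_i$, each scaled to have maximum modulus 1 on $|y|\le1/2$. Put $\mathcal Z_i^\pm=T_i^{-1}\mathcal Z^\pm$.

By Proposition 5 and Montel's theorem, these objects are tight, for locally uniform and vague convergence respectively. Pass to a subsequence. By Skorokhod's theorem, we can realize all the experiments on one probability space so that they converge almost surely to $F_\infty$, $\tilde F_\infty$ and $\mathcal Z_\infty^\pm$.

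Both limit functions are not identically zero and are $O((1-|y|)^{-2})$. By Hurwitz's theorem and the first line of (14), almost surely neither vanishes at 0. The zeros of $F_\infty$ are $\mathcal Z_\infty^+$ together with $\mathcal Z_\infty^-$. These multisets satisfy the hypotheses of Lemma 6: first moments converge by uniform integrability, and the second-moment bounds persist by Fatou's lemma.

With probability at least $\epsilon/2$, infinitely many $\Omega_i$ occur. Fix such an outcome for which all the almost sure statements hold, and pass to further subsequences as needed.

*Step 3: Contradiction.* Put $Y_i=Y\circ T_i$. By (5), there are constants $B_i$ such that, locally uniformly,
$$
Y_i(Y_i-1)=B_i\Big(\frac y{1+y}+o(1)\Big)F_i\tilde F_i .
$$
If $|B_i|\to\infty$, then a subsequence of $(Y_i-\frac12)/\sqrt{B_i}$ converges to a holomorphic square root of $\frac y{1+y}F_\infty\tilde F_\infty$. This is impossible, because that function has a simple zero at 0. So $B_i$ is bounded, and we may assume that $Y_i\to Y_\infty$ with $Y_\infty=O((1-|y|)^{-3})$.

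If $\beta\equiv0$ infinitely often, then (6) gives $Q=\alpha q$. Since $\mathcal Z^+_\infty\ne\emptyset$, the functions $Q\circ T_i$ would have zeros in a fixed compact set. This contradicts Step 1.

We may therefore define $E_i=(Q\ell/\beta)\circ T_i$. On each compact set, for large $i$, this function is holomorphic, equals 1 on $\mathcal Z_i^+$, and has exactly the zeros $\mathcal Z_i^-$. By (6) and (23), there are constants $c_i,c_i'$ such that
$$
E_i=Y_i+\Big(c_i+c_i'\frac y{1+y}+o(|c_i|+|c_i'|)\Big)F_i .
$$

Suppose that $|c_i|+|c_i'|\to\infty$. Then a subsequence of $E_i/(|c_i|+|c_i'|)$ converges to a function $\big(c_\infty+c_\infty'\frac y{1+y}\big)F_\infty$ that is not identically zero. By Hurwitz's theorem, its zeros are exactly $\mathcal Z_\infty^-$. But they also include all zeros of $F_\infty$, with multiplicity. This contradicts $\mathcal Z_\infty^+\ne\emptyset$.

Hence $c_i$ and $c_i'$ are bounded, and a subsequence of $E_i$ converges to a holomorphic function $E=O((1-|y|)^{-3})$. It equals 1 on the nonempty set $\mathcal Z_\infty^+$. By Hurwitz's theorem, its zeros are exactly $\mathcal Z_\infty^-$. This contradicts Lemma 6. ∎

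### E. Remarks and Generalization

The minimal model has $Q=q$, so it is stable exactly when $\mathcal Z^+$ misses the disc $|x|\le\rho$. This disc has $\mu$-measure $\rho^2/(2(1-\rho^2))$. Approximate its indicator from below in (14), and use $\mathbb P(S>0)\ge(\mathbb ES)^2/\mathbb ES^2$. For every $\rho\in(0,1)$, this gives
$$
\limsup_{r\to\infty}\mathbb P(\text{the minimal model is stable})\le\frac{2(1-\rho^2)}{2-\rho^2}<1 .
$$
The case $\rho=0.99$ is the figure quoted in Section II-A.

Theorem 7 also applies to randomly interconnected networks. Let $A=\rho U$, with $U$ a Haar-distributed $n\times n$ unitary matrix. Let $b$ be a unit vector and $c$ an independent standard complex Gaussian row. For fixed $r$, the Gram matrix of $b,Ub,\dots,U^{2r-1}b$ tends to the identity in probability as $n\to\infty$. The law of $(\rho^{-j}cA^jb)_{j<2r}$ therefore converges in total variation to that of the ring. For $\rho$ and $r$ as in Theorem 7 and all large $n$, the lower bound holds with probability at least $1-2\epsilon$.

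## IV. Concluding Remarks

We have shown that, for lightly damped complex Gaussian networks and long matching horizons, the stability assumption in the retrofit design of [1] costs at least a constant multiple of $1/(1-\rho)$ additional states with high probability. The bound applies to every complex model that matches the Markov parameters exactly.

The proof gives no explicit value of $\delta$ or of the threshold for $r$. It does not cover real-valued single-port ensembles, real approximants that break the two-axis symmetry, or retrofit architectures that give up exact matching. A matching upper bound, and the behavior when $r$ is comparable to $1/(1-\rho)$, are not established here.
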